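# Aggregation of weakly correlated functions: a Hilbert–Schmidt complexity for least square regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Audibert (2004) proved that the best mixture $\rho$ of a family of regression functions can be matched up to an excess risk of order $\sqrt{\kappa V/N}+\kappa/N$. Here $\kappa$ is essentially the Kullback–Leibler divergence of $\rho$ from a prior, and $V$ is the trace of the covariance operator of the functions under $\rho$.

We construct a procedure which keeps this guarantee and satisfies a second one, in which the trace does not appear. Let $h$ be the Hilbert–Schmidt norm of the covariance operator, and $\Delta$ the distance from the mixture to the regression function. The new remainder is $\psi+\Delta^{1/2}\psi^{3/4}$, where $\psi=(\kappa^2h^2/N)^{1/3}$ up to explicit residual terms. For well-specified mixtures of weakly correlated functions with variance of order one, the rate improves from $N^{-1/2}$ to as little as $N^{-2/3}$, up to logarithms.

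When the residual terms do not dominate, the minimum of the two bounds is the minimax rate, jointly in $V$, $h$, $\kappa$ and $\Delta$. This holds up to a constant in the well-specified case, and up to a factor $\sqrt{\log N}$ in general when $\kappa\ge4\log N$.

*MSC:* primary 62G08; secondary 62C20, 94A17

*Keywords:* Aggregation; Oracle inequalities; PAC-Bayesian bounds; Metric entropy; Minimax rates

## 1. Introduction

Convex aggregation of $d$ functions from $N$ observations costs $\sqrt{(\log d)/N}$ when $d$ is large (Tsybakov [17]), and empirical risk minimization attains this rate (Lecué [6]). Audibert [1, Theorem 4.5] gave a bound adapted to the mixture to be matched. It allows an arbitrary model and prior, replaces $\log d$ by a Kullback–Leibler divergence, and is proportional to the standard deviation of the functions being mixed.

Later work has identified other mixtures which are cheap to learn. Optimal deviation bounds for competing with a single function, or with a randomized choice of one, were proved by Lecué and Rigollet [7] and localized by Mourtada, Vaškevičius and Zhivotovskiy [10]. Lounici [8] treated sparse convex combinations. Koltchinskii and Panchenko [5] obtained margin bounds in terms of sparsity, variance and clustering. Suzuki, Abe and Nishimura [16] used the decay of covariance eigenvalues in neural networks. Neumayer, Schäfer and Ullrich [11] bounded the error of sparse positive approximations by tail sums of eigenvalues.

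These refinements apply when the mixture is concentrated on a few functions, clusters or directions. We study the opposite situation, where the variance is large but spread over many directions, so that two members of the mixture fluctuate almost orthogonally. Breiman [2] stressed weak correlation as a desirable property of ensembles, in a different kind of bound. We show that it reduces the statistical cost of finding the mixture, for every model and prior, and we determine by how much.

The main tool is an entropy bound (Theorem 4.1). Maurey's sampling argument describes a mixture to accuracy $\delta$ with about $\kappa V/\delta^2$ nats. We show that about $\kappa^2(1+h^2/\delta^4)$ nats also suffice. The closest statements we know concern list-decodable mean estimation (Charikar, Steinhardt and Valiant [3]). They use the operator norm of the covariance, but their accuracy is polynomial in the density ratio, hence exponential in $\kappa$.

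Section 3 reviews how to compete with randomized estimators. Section 4 contains the entropy bound, the procedure, the main result (Theorem 4.2) and the lower bounds. The proofs are gathered in Section 6.

## 2. Framework

We observe an i.i.d. sample $(X_i,Y_i)_{i=1}^N$, $N\ge3$, with unknown law $\mathbb P$ on $\mathcal X\times\mathbb R$. We also observe $N'\ge N$ further independent inputs $X'_1,\dots,X'_{N'}$ with the same law as $X$. The setting of [1] is covered by $N'=N$: split the sample in two and discard the outputs of one half.

The empirical distributions of the two samples are $\bar{\mathbb P}$ and $\bar{\mathbb P}'$. The norm of $L^2(\mathbb P)$ is $\|\cdot\|$, and the empirical norms are $\|\cdot\|_{\bar{\mathbb P}}$ and $\|\cdot\|_{\bar{\mathbb P}'}$. Put
$$R(f)\triangleq\mathbb E_{\mathbb P}(Y-f(X))^2,\qquad r(f)\triangleq\mathbb E_{\bar{\mathbb P}}(Y-f(X))^2,\qquad f^*\triangleq\mathbb E(Y\mid X=\cdot).$$

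The model is a jointly measurable family $\mathcal R=\{f_\theta:\theta\in\Theta\}$ with a prior $\pi$. We assume that, for a known $B>0$,
$$|f(x)-g(x)|\le B\quad\text{for all }f,g\in\mathcal R\cup\{f^*\},\ x\in\mathcal X,\tag{2.1}$$
$$\mathbb E\big[e^{|Y-f^*(X)|/B}\mid X\big]\le2.\tag{2.2}$$
These are the assumptions of [1]. Indeed, its noise condition with constants $(\alpha,M)$ gives (2.2), by Jensen's inequality, once $B\ge(1\vee\log_2M)/\alpha$.

For a probability distribution $\rho$ on $\Theta$, let $f_\rho\triangleq\mathbb E_{\rho(d\theta)}f_\theta$, and let $K(\rho,\pi)$ be the Kullback–Leibler divergence. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance operator
$$\Sigma_\rho\triangleq\mathbb E_{\rho(d\theta)}(f_\theta-f_\rho)\otimes(f_\theta-f_\rho)$$
on $L^2(\mathbb P)$. Introduce
$$\kappa(\rho)\triangleq1+K(\rho,\pi),\qquad\Delta(\rho)\triangleq\|f_\rho-f^*\|,\qquad V(\rho)\triangleq\sum_j\lambda_j,\qquad h_k(\rho)\triangleq\Big(\sum_{j>k}\lambda_j^2\Big)^{1/2}.$$
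Thus $V(\rho)=\mathbb E_{\mathbb P}\operatorname{Var}_{\rho(d\theta)}f_\theta(X)$. The Hilbert–Schmidt norm $h\triangleq h_0$ satisfies $h\le V$ and
$$h(\rho)^2=\mathbb E_{\rho\otimes\rho}\langle f_\theta-f_\rho,f_{\theta'}-f_\rho\rangle^2=\mathbb E\big[\operatorname{Cov}_{\rho(d\theta)}\big(f_\theta(X_1),f_\theta(X_2)\big)^2\big].\tag{2.3}$$
We write $h_k'(\rho)$ for the analogue of $h_k(\rho)$ in $L^2(\bar{\mathbb P}')$.

The letters $C,c$ denote positive universal constants which may change from line to line. Nets and approximate minimizers are assumed to be chosen measurably.

## 3. Randomization

Fix $\theta_*\in\Theta$ and let $I(x)\triangleq[f_{\theta_*}(x)-B,\,f_{\theta_*}(x)+B]$. This interval contains $f^*(x)$ and every $f_\rho(x)$.

Consider a jointly measurable family $(g_u)$ with $g_u(x)\in I(x)$, and a prior $\Pi$ on its index set. Write $g_\nu\triangleq\mathbb E_{\nu(du)}g_u$. Let $\hat\nu$ minimize, up to $B^2/N$, the criterion
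$$\mathcal J(\nu)\triangleq\frac12r(g_\nu)+\frac12\mathbb E_{\nu(du)}r(g_u)+\frac{2B^2}{c_0N}K(\nu,\Pi),\tag{3.1}$$
where $c_0$ is a small universal constant. Criteria of this form were introduced in [1] and are now called $Q$-aggregation.

**Theorem 3.1.** *For any $0<\varepsilon<1$, with probability at least $1-2\varepsilon$,*
$$R(g_{\hat\nu})\le\inf_\nu\Big\{\mathbb E_{\nu(du)}R(g_u)+\frac{CB^2}NK(\nu,\Pi)\Big\}+\frac{CB^2\log(e/\varepsilon)}N.$$

**Proof.** See Section 6.1. □

For bounded outputs this result is known [7,10]. We include a proof in order to cover assumption (2.2).

## 4. Aggregated estimators

### 4.1. Entropy of weakly correlated mixtures

In the next theorem, $\theta\mapsto f_\theta$ is any measurable map into a separable Hilbert space whose range has diameter at most $B$. The quantities $h_k$ are computed in that space.

**Theorem 4.1.** *Let $\kappa\ge1$, $k\in\mathbb N$, $\eta\ge0$ and $0<\delta\le B$. The set*
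$$\mathcal F(\kappa,k,\eta)\triangleq\{f_\rho:\ K(\rho,\pi)\le\kappa,\ h_k(\rho)\le\eta\}$$
*contains a $\delta$-net of itself whose cardinality has logarithm at most*
$$C\left[\frac{\kappa^2\eta^2}{\delta^4}+\Big(\frac{k\kappa^4B^4}{\delta^4}\Big)^{1/3}+\kappa^2\log\frac{eB}\delta\right].$$

**Proof.** See Section 6.2. □

The basic case is $k=0$. Positive values of $k$ allow a few large eigenvalues on top of a diffuse spectrum.

### 4.2. Aggregating procedure

1. **Nets.** Consider all the quadruples
$$\kappa\in\{1,\dots,N\},\quad k\in\{0,\dots,N^3\},\quad\eta\in\{B^2/N,2B^2/N,\dots,B^2\},\quad\delta\in\{B,B/2,\dots,2^{-N}B\}$$
for which $\mathcal F(\kappa,k,\eta)$, computed in $L^2(\bar{\mathbb P}')$, is nonempty. For each of them, take a smallest $\delta$-net for $\|\cdot\|_{\bar{\mathbb P}'}$, made of mixtures from this set. Let $p$ be the law obtained by drawing a quadruple uniformly, and then a point of its net uniformly.

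2. **Prior.** Define $\Pi$ as follows.
   - With probability $2^{-m-1}$, $m\ge1$, draw $\theta_1,\dots,\theta_m$ independently from $\pi$ and take the function $\frac1m\sum_if_{\theta_i}$.
   - With probability $2^{-l-1}$, $l\ge1$, draw $g,g',g''$ independently from $p$ and take the function $g+8^l(g'-g'')$, clipped at each $x$ to $I(x)$.

3. **Aggregation.** Return $\hat f\triangleq g_{\hat\nu}$, where $\hat\nu$ is given by (3.1).

The procedure uses only the data, the model, $\pi$ and $B$.

For $0<\varepsilon<1$, let $\Lambda\triangleq(\log N')^2+\log(\varepsilon^{-1})$. With $\kappa=\kappa(\rho)$, define
$$\psi(\rho)\triangleq\min_{k\ge0}\left\{\Big[\frac{B^2\kappa^2}N\Big(h_k(\rho)^2+\frac{B^4\Lambda^2}{N'}\Big)\Big]^{1/3}+B^2\Big(\frac{k\kappa^4}{N^3}\Big)^{1/5}\right\}+\frac{B^2\kappa^2\log N}N,\tag{4.1}$$
and
$$\mathbb B_1(\rho)\triangleq\sqrt{\frac{B^2\kappa V(\rho)}N}+\frac{B^2\kappa}N,\qquad\mathbb B_2(\rho)\triangleq\psi(\rho)+\Delta(\rho)^{1/2}\psi(\rho)^{3/4}.$$

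**Theorem 4.2.** *Under (2.1) and (2.2), for any $0<\varepsilon<1$, with probability at least $1-4\varepsilon$,*
$$R(\hat f)\le\inf_\rho\Big\{R(f_\rho)+C\min\big[\mathbb B_1(\rho),\mathbb B_2(\rho)\big]\Big\}+\frac{CB^2\log(e/\varepsilon)}N.\tag{4.2}$$

**Proof.** See Section 6.3. □

The term $\mathbb B_1$, taken at the best mixture, gives the rate of [1, Theorem 4.5]. It does so without the $\log\log N$ term and with the confidence level outside the square root. The new part of the theorem is $\mathbb B_2$, which does not involve $V$. Young's inequality gives the following consequence.

**Corollary 4.3.** *On the same event, for all $\rho$ and all $0<\lambda\le1$,*
$$\|\hat f-f^*\|^2\le(1+\lambda)\|f_\rho-f^*\|^2+C\lambda^{-1/3}\psi(\rho)+\frac{CB^2\log(e/\varepsilon)}N.$$

**Remark 4.1.** Take $B=1$ and let $D\triangleq V^2/h^2$ be the effective rank of $\Sigma_\rho$. When $\psi$ has the order of $(\kappa^2h^2/N)^{1/3}$,
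$$\frac{\mathbb B_2}{\sqrt{\kappa V/N}}\asymp\Big(\frac{\kappa VN}{D^2}\Big)^{1/6}+\Big(\frac{N\Delta^2}D\Big)^{1/4}.$$
So there is a gain when $D\gg\sqrt{\kappa VN}$ and $D\gg N\Delta^2$. In the following examples $V\asymp1$, $\kappa$ is polylogarithmic in $N$, and logarithms are omitted.

| Situation | Bound of [1] | Theorem 4.2 |
|---|---|---|
| $N'=N$, $\Delta=0$, $h^2=N^{-a}$, $\frac12<a\le1$ | $N^{-1/2}$ | $N^{-(1+a)/3}$ |
| $N'=N$, $\Delta=0$, $h_k^2\le N^{-1}$ for a fixed $k$ | $N^{-1/2}$ | $N^{-3/5}$ |
| $N'=N$, any $\Delta$, $h^2\le N^{-1}$ | $N^{-1/2}$ | $N^{-2/3}+\sqrt{\Delta/N}$ |
| $N'=N^2$, any $\Delta$, $h\le N^{-1}$ | $N^{-1/2}$ | $N^{-3/4}$ |

**Remark 4.2.** The bound $\mathbb B_2$ cannot be obtained by sharpening the uniform deviation inequality of [1, Theorem 4.1]. Let $X$ be uniform on $m\ge N^2$ points, and let $Y$ be an independent random sign. Let $\pi$ be uniform on all $\{-1,1\}$-valued functions.

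With probability at least $1/2$ the $X_i$ are distinct. Let $\rho$ then have independent coordinates, with mean $sY_i$ at $X_i$ and mean zero elsewhere, where $s=\sqrt{\kappa/N}\le1$. We have $K(\rho,\pi)\le\kappa$, and both the true and the empirical Hilbert–Schmidt norms are at most $N^{-1/2}$. Yet $R(f_\rho)\ge R(f^*)$, while $r(f_\rho)-r(f^*)\le-s$. A valid complexity term is therefore at least of order $\sqrt{\kappa/N}$ at this $\rho$.

**Remark 4.3.** The estimator $\hat f$ need not be a mixture of the $f_\theta$. It becomes one if the functions $g+8^l(g'-g'')$ are replaced by $g$ in step 2. Theorem 4.2 then holds with $\Delta\psi^{1/2}$ in place of $\Delta^{1/2}\psi^{3/4}$: take $L=0$ in Section 6.3.3.

### 4.3. Comparison with minimax bounds

Let $\kappa\ge1$, $0<v\le1$, $\eta>0$ and $0\le\Delta\le1$. Put
$$\psi_0\triangleq\Big(\frac{\kappa^2\eta^2}N\Big)^{1/3},\qquad\Phi\triangleq\min\Big\{\sqrt{\frac{\kappa v}N},\ \psi_0+\Delta^{1/2}\psi_0^{3/4}\Big\}.$$
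We consider outputs in $\{-1,1\}$ and models with values in $[-1,1]$, so that (2.1) and (2.2) hold with $B=3$. Call a pair $(\mathbb P,\rho)$ *admissible* if
$$K(\rho,\pi)\le\kappa,\qquad V(\rho)\le v,\qquad h(\rho)\le\eta,\qquad\Delta(\rho)\le\Delta.$$

**Theorem 4.4.** *Assume $v\ge\kappa/N$ and $\psi_0\ge\kappa/N$. In each of the two cases below, there are a finite model, a prior and a law of $X$ with the following property. For any estimator $\hat f$, even one which knows this law, the stated inequality holds for some admissible pair.*

1. *If $\Delta^2\le32\psi_0$, then $\mathbb ER(\hat f)-R(f_\rho)\ge c\,\Phi$. The pair can be chosen with $f^*=f_\rho$.*
2. *If $\Delta^2>32\psi_0$, $\kappa\ge4\log N$ and $N\ge C$, then $\mathbb ER(\hat f)-R(f_\rho)\ge c\,\Phi/\sqrt{\log N}$.*

**Proof.** See Section 6.4. □

To compare with Theorem 4.2, integrate its first bound over $\varepsilon$. In its second bound take $\varepsilon=1/N$, and use that the excess risk never exceeds $4B^2$. This gives $\mathbb ER(\hat f)-R(f_\rho)\le C\Phi$ for every model and every admissible pair, provided that $v\ge\kappa/N$ and
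$$\eta\ \ge\ \frac\Lambda{\sqrt{N'}}\vee\frac{\kappa^2(\log N)^{3/2}}N.\tag{4.3}$$
In this range, a single procedure is thus optimal simultaneously in $v,\eta,\kappa$ and $\Delta$, up to the factors in Theorem 4.4. In particular, neither the square on $\kappa$ nor the term $\Delta^{1/2}\psi^{3/4}$ can be removed.

### 4.4. Application to binary classification

Let $Y$ and the $f_\theta$ take their values in $\{0,1\}$, so that we may take $B=2$. Then $V(\rho)=\mathbb E_{\mathbb P}f_\rho(1-f_\rho)$. If $f^*=f_\rho$, the variance equals the noise level $R(f^*)$, whichever representation $\rho$ is used. In a noisy problem, $\mathbb B_1$ is therefore never better than $\sqrt{\kappa/N}$.

The quantity $h$ has no such limitation. By (2.3), $h^2\le1/N$ as soon as the votes at $X_1$ and $X_2$ are uncorrelated under $\rho$, outside a set of pairs of probability $1/N$.

**Corollary 4.5.** *Let $\pi$ be uniform on $d$ classifiers, and let $N'=N$. If $f^*=f_\rho$ for some $\rho$ with $h(\rho)^2\le1/N$, then with probability at least $1-4\varepsilon$,*
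$$\|\hat f-f^*\|^2\le C\left[\Big(\frac{\Lambda\log(ed)}N\Big)^{2/3}+\frac{\log^2(ed)\log N}N\right].$$

**Proof.** Take $k=0$ in (4.1) and use $\kappa(\rho)\le\log(ed)$. The last term of (4.2) is absorbed if $\Lambda\le N$, and the claim is trivial otherwise. □

Such a $\rho$ has at least $V^2/h^2\ge NR(f^*)^2$ atoms. Bounds based on its sparsity therefore give no convergence when $R(f^*)$ is of order one.

## 5. Conclusion

The variance term in [1] can be replaced by the mean squared correlation between members of the mixture, at a price which depends on the misspecification. In the range (4.3), this price and the resulting rate are determined by Theorems 4.2 and 4.4.

Some questions are left open.

- We do not know whether the terms of (4.1) involving $k$, $N'$ and $\kappa^2\log N$ are sharp.
- The algorithm of [1] solves convex problems and has explicit constants. Our procedure relies on nets, and we make no claim of computational efficiency.

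## 6. Proofs

By homogeneity, we take $B=1$ in Sections 6.1–6.3. We use the Legendre inequality $\mathbb E_\nu F\le K(\nu,\mu)+\log\mathbb E_\mu e^F$. Together with Markov's inequality and Fubini's theorem, it yields the following standard fact.

**(P)** If the random variables $F_u$ satisfy $\mathbb Ee^{F_u}\le1$ for each $u$, and $\mu$ is a fixed distribution, then with probability at least $1-\varepsilon$, for all $\nu$,
$$\mathbb E_{\nu(du)}F_u\le K(\nu,\mu)+\log(\varepsilon^{-1}).$$

### 6.1. Proof of Theorem 3.1

The infimum is deterministic, so it suffices to treat a fixed $\nu$ with $K(\nu,\Pi)<\infty$. Write $\bar V(\nu)\triangleq\mathbb E_{\bar{\mathbb P}}\operatorname{Var}_{\nu(du)}g_u$. Then
$$\mathcal J(\nu)=r(g_\nu)+\tfrac12\bar V(\nu)+\frac{2K(\nu,\Pi)}{c_0N}.$$
By (3.1), the convexity of $K$ and the parallelogram identity,
$$\mathcal J(\hat\nu)-\frac1N\le\mathcal J\Big(\frac{\hat\nu+\nu}2\Big)\le\frac{\mathcal J(\hat\nu)+\mathcal J(\nu)}2-\frac18\|g_{\hat\nu}-g_\nu\|_{\bar{\mathbb P}}^2.$$
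Hence
$$\mathcal J(\hat\nu)+\tfrac14\|g_{\hat\nu}-g_\nu\|^2_{\bar{\mathbb P}}\le\mathcal J(\nu)+2/N.\tag{6.1}$$

For a pair $(u,u')$, put $a=g_u-g_\nu$, $a'=g_{u'}-g_\nu$, and
$$Z=aa'+(a+a')(g_\nu-Y),\qquad W=Z+(a^2+a'^2)/8.$$
With $\xi=Y-f^*(X)$, we have $|a|,|a'|\le2$ and $|W|\le(|a|+|a'|)(4+|\xi|)$. Use $e^{-w}\le1-w+w^2e^{|w|}/2$ and (2.2). For $c_0$ small enough,
$$\log\mathbb E_{\mathbb P}e^{-c_0W}\le-c_0\mathbb E_{\mathbb P}W+Cc_0^2\,\mathbb E_{\mathbb P}(a^2+a'^2)\le-c_0\mathbb E_{\mathbb P}Z.$$

Apply (P) to $c_0N(\mathbb E_{\mathbb P}Z-\mathbb E_{\bar{\mathbb P}}W)$, with prior $\Pi\otimes\Pi$ and posterior $\hat\nu\otimes\hat\nu$. With probability at least $1-\varepsilon$,
$$R(g_{\hat\nu})-R(g_\nu)\le r(g_{\hat\nu})-r(g_\nu)+\tfrac14\|g_{\hat\nu}-g_\nu\|_{\bar{\mathbb P}}^2+\tfrac14\bar V(\hat\nu)+\frac{2K(\hat\nu,\Pi)+\log(\varepsilon^{-1})}{c_0N}.$$
By (6.1), the right-hand side is at most $\frac12\bar V(\nu)+C[K(\nu,\Pi)+\log(e/\varepsilon)]/N$.

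Finally, $\bar V(\nu)$ is a mean of i.i.d. variables in $[0,1]$. Since $e^w\le1+2w$ on $[0,1]$, we have $\bar V(\nu)\le2\mathbb E\bar V(\nu)+\log(\varepsilon^{-1})/N$ with probability at least $1-\varepsilon$. The identity $R(g_\nu)+\mathbb E\bar V(\nu)=\mathbb E_{\nu(du)}R(g_u)$ ends the proof. □

### 6.2. Proof of Theorem 4.1

We first prove a local bound. Let $\rho_1,\dots,\rho_J$ satisfy the constraints defining $\mathcal F(\kappa,k,\eta)$, and suppose that
$$\delta<\|f_{\rho_u}-f_{\rho_{u'}}\|\le4\delta\qquad(u\ne u').$$
We claim that
$$\log J\le C\big[\kappa^2\eta^2/\delta^4+(k\kappa^4/\delta^4)^{1/3}+\kappa^2\big].\tag{6.2}$$

Let $U$ be uniform on $\{1,\dots,J\}$. Given $U$, draw $\theta_0,\theta_1,\dots$ independently from $\rho_U$. Write $\mathcal G_j=\sigma(\theta_1,\dots,\theta_j)$, and let $\mathcal I$ denote mutual information. Then
$$\mathcal I(U;\mathcal G_j)\le\mathbb EK(\rho_U^{\otimes j},\pi^{\otimes j})\le j\kappa.\tag{6.3}$$
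We shall show that a few of the $\theta_i$ almost determine $U$.

#### 6.2.1. First step: removing the large eigenvalues

This step follows the potential argument used for randomly pivoted Cholesky factorization [4].

Let $M=\lceil(k\kappa/\delta^4)^{1/3}\rceil$ and $d_i=f_{\theta_{2i-1}}-f_{\theta_{2i}}$. Let $Q_i$ be the orthogonal projection onto $\{d_1,\dots,d_i\}^\perp$, and let $A_i=Q_i\Sigma_{\rho_U}Q_i$. We show that
$$\mathbb E\operatorname{tr}A_M^2\le\bar\eta^2\triangleq\eta^2+k/M^2.\tag{6.4}$$
If $k=0$, then $M=0$, the last term is read as zero, and there is nothing to prove. Assume $k\ge1$.

Let $z=Q_id_{i+1}$, so that $\|z\|\le1$. If $z\ne0$, put $w=z/\|z\|$. Then
$$\operatorname{tr}A_{i+1}^2=\operatorname{tr}A_i^2-2\|A_iw\|^2+\langle w,A_iw\rangle^2\le\operatorname{tr}A_i^2-\|A_iz\|^2.$$
The inequality between the extreme terms also holds if $z=0$. Given $U$ and $\mathcal G_{2i}$, the second moment operator of $z$ is $2A_i$. So the conditional mean of $\|A_iz\|^2$ is $2\operatorname{tr}A_i^3$.

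The ordered eigenvalues of $A_i$ are at most those of $\Sigma_{\rho_U}$. Hölder's inequality, applied to the first $k$ of them, gives
$$\operatorname{tr}A_i^2-\eta^2\le k^{1/3}(\operatorname{tr}A_i^3)^{2/3}.$$
By Jensen's inequality, the numbers $x_i=\mathbb E\operatorname{tr}A_i^2-\eta^2$ therefore satisfy
$$x_{i+1}\le x_i-2k^{-1/2}(x_i)_+^{3/2}.$$
If $x_M>0$, all the earlier $x_i$ are positive. The convexity of $x\mapsto x^{-1/2}$ then gives $x_{i+1}^{-1/2}\ge x_i^{-1/2}+k^{-1/2}$. Thus $x_M\le k/M^2$, which is (6.4).

From now on, $Q=Q_M$ and $A=A_M$.

#### 6.2.2. Second step: conditioning until two draws are almost independent

We use the pinning argument of Montanari [9] and of Raghavendra and Tan [12]. For any $n\ge1$, the chain rule and data processing give
$$\sum_{j=2M}^{2M+n-1}\mathcal I(\theta_0;\theta_{j+1}\mid\mathcal G_j)\le\mathcal I(\theta_0;\mathcal G_{2M+n})\le\mathcal I(\theta_0;U)\le\kappa.$$
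Fix $j$ in this range whose term is at most $\kappa/n$.

Let $P_1$ be the law of $(\theta_1,\dots,\theta_j,\theta_0,\theta_{j+1})$. Let $P_0$ be the law obtained by making the last two variables independent given $\mathcal G_j$, with unchanged conditional marginals. Then $K(P_1,P_0)\le\kappa/n$. Introduce
$$\bar f=\mathbb E[f_{\rho_U}\mid\mathcal G_j],\qquad g=Q(f_{\rho_U}-\bar f),\qquad T=\big\langle Q(f_{\theta_0}-\bar f),\,Q(f_{\theta_{j+1}}-\bar f)\big\rangle.$$
We have $\|g\|\le4\delta$ and $\mathbb E[g\mid\mathcal G_j]=0$.

Given $U$ and $\mathcal G_j$, the two vectors in $T$ are independent. Each has mean $g$ and second moment operator $S=A+g\otimes g$. Therefore
$$\mathbb E_{P_1}T=\mathbb E\|g\|^2,\qquad\mathbb E_{P_0}T=0,$$
and, by Jensen's inequality and (6.4),
$$\mathbb E_{P_0}T^2=\mathbb E\operatorname{tr}\big(\mathbb E[S\mid\mathcal G_j]^2\big)\le\mathbb E\operatorname{tr}S^2=\mathbb E_{P_1}T^2\le2\bar\eta^2+512\delta^4.$$

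The Cauchy–Schwarz inequality and the bound $\int(\sqrt{dP_1}-\sqrt{dP_0})^2\le K(P_1,P_0)$ give
$$\big(\mathbb E\|g\|^2\big)^2\le2K(P_1,P_0)\big(\mathbb E_{P_1}T^2+\mathbb E_{P_0}T^2\big)\le\frac{8\kappa}n(\bar\eta^2+256\delta^4).$$
Choose $n=\lceil2^{13}\kappa(256+\bar\eta^2/\delta^4)\rceil$. Then $\mathbb E\|g\|^2\le\delta^2/32$, so $\|g\|\le\delta/4$ with probability at least $1/2$.

#### 6.2.3. Third step: counting

The list
$$\mathcal L=\{u:\ \|Q(f_{\rho_u}-\bar f)\|\le\delta/4\}$$
is $\mathcal G_j$-measurable and contains $U$ with probability at least $1/2$.

The vectors $(\mathrm{Id}-Q)f_{\rho_u}$, $u\in\mathcal L$, are more than $\delta/2$ apart. They lie in a ball of radius $4\delta$ in a space of dimension at most $M$. Comparing volumes gives $|\mathcal L|\le17^M$.

If $U$ were independent of $\mathcal G_j$, the event $\{U\in\mathcal L\}$ would have probability at most $17^M/J$. Data processing thus gives
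$$\mathcal I(U;\mathcal G_j)\ge\tfrac12\log(J/17^M)-\log2.$$
With (6.3), we obtain $\log J\le M\log17+2(2M+n)\kappa+2\log2$. Substituting the values of $M$ and $n$ proves (6.2).

Taking a maximal separated family, we see that any subset of $\mathcal F(\kappa,k,\eta)$ of diameter at most $4\delta$ is covered by balls of radius $\delta$ centered in it, whose number satisfies (6.2). The whole set has diameter at most $1$. Apply this covering successively at the radii $2^l\delta\le1$, from the largest down to $l=0$, each time to the pieces obtained at the previous radius. The first two terms of (6.2) form geometric series, and there are at most $C\log(e/\delta)$ radii. This proves the theorem. □

### 6.3. Proof of Theorem 4.2

Building empirical nets on one sample and aggregating on another is a scheme used by Rakhlin, Sridharan and Tsybakov [13], who also study the effect of misspecification.

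#### 6.3.1. First step: from the empirical norm to the true norm

The following lemma adapts the sampling argument of Schapire, Freund, Bartlett and Lee [15].

**Lemma 6.1.** *With probability at least $1-\varepsilon$, for all $\kappa\ge1$ and all $\rho,\rho'$ with $K(\rho,\pi)\vee K(\rho',\pi)\le\kappa$,*
$$\|f_\rho-f_{\rho'}\|^2\le C\|f_\rho-f_{\rho'}\|^2_{\bar{\mathbb P}'}+C\kappa\Lambda/N'.$$

**Proof.** For $1\le l\le l_*=\lceil\log_4N'\rceil$, let $t_l=2^{-l}$ and $m_l=\lceil32t_l^{-2}\log N'\rceil$. To a tuple $s=(\theta_i,\theta_i')_{i\le m_l}$, associate
$$g_s=\frac1{m_l}\sum_i(f_{\theta_i}-f_{\theta'_i}),\qquad E_s=\{x:|g_s(x)|>t_l/2\}.$$
For any measurable set $E$, we have $\mathbb E\exp\{N'[\mathbb P(E)/2-\bar{\mathbb P}'(E)]\}\le1$. Apply (P) at each level $l$, with prior $\pi^{\otimes2m_l}$ and failure probability $2^{-l}\varepsilon$. With probability at least $1-\varepsilon$, for all $l,\rho,\rho'$, and $s\sim(\rho\otimes\rho')^{\otimes m_l}$,
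$$\mathbb E_s\mathbb P(E_s)\le2\,\mathbb E_s\bar{\mathbb P}'(E_s)+2\,\frac{2m_l\kappa+l+\log(\varepsilon^{-1})}{N'}.$$

Let $g=f_\rho-f_{\rho'}$. By Hoeffding's inequality, for each $x$ the event $|g_s(x)-g(x)|\ge t_l/4$ has probability at most $2/N'$. Hence
$$\mathbb P(|g|>t_l)\le2\,\bar{\mathbb P}'(|g|>t_l/4)+C\,\frac{m_l\kappa+l+\log(\varepsilon^{-1})}{N'}.$$
Multiply by $t_l^2$ and sum over $l$. The result follows from $\sum_lt_l^2m_l\le C(\log N')^2$ and the pointwise inequalities
$$g^2\le\frac1{N'}+4\sum_{l=1}^{l_*}t_l^2\mathbb 1_{|g|>t_l},\qquad\sum_{l=1}^{l_*}t_l^2\mathbb 1_{|g|>t_l/4}\le22g^2.\qquad\square$$

**Lemma 6.2.** *For a fixed $\rho$, with probability at least $1-\varepsilon$, we have $h'_k(\rho)\le h_k(\rho)+C\Lambda/\sqrt{N'}$ for all $k$.*

**Proof.** Let $\varphi_x\in L^2(\rho)$ be the map $\theta\mapsto f_\theta(x)-f_\rho(x)$, which has norm at most $1$. The true and empirical covariance operators have the same nonzero eigenvalues as $\Gamma=\mathbb E_{\mathbb P}\,\varphi_X\otimes\varphi_X$ and $\Gamma'=\mathbb E_{\bar{\mathbb P}'}\,\varphi_X\otimes\varphi_X$ respectively.

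The quantity $h_k$ is the Hilbert–Schmidt distance to the operators of rank at most $k$. So $h_k'\le h_k+\|\Gamma'-\Gamma\|_{HS}$. We have $\mathbb E\|\Gamma'-\Gamma\|_{HS}^2\le1/N'$, and changing one input changes this norm by at most $2/N'$. The bounded differences inequality gives
$$\|\Gamma'-\Gamma\|_{HS}\le\frac{1+\sqrt{2\log(\varepsilon^{-1})}}{\sqrt{N'}}$$
with probability at least $1-\varepsilon$. □

The right-hand side of (4.2) is deterministic. It therefore suffices to treat one fixed $\rho$, which attains the infimum up to $1/N$. We write $\kappa,V,\Delta,\psi$ for its characteristics.

Condition on inputs $X'_i$ for which both lemmas hold. The prior $\Pi$ is then fixed, and we apply Theorem 3.1. The total failure probability is at most $4\varepsilon$. It remains to find, for $i=1,2$, a distribution $\nu$ such that
$$\mathbb E_{\nu(du)}R(g_u)+CK(\nu,\Pi)/N\le R(f_\rho)+C'\,\mathbb B_i(\rho).\tag{6.5}$$

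#### 6.3.2. Second step: the bound $\mathbb B_1$

This is Maurey's argument. Let $\nu=\rho^{\otimes m}$ on the component of $\Pi$ made of averages of $m$ functions. Then
$$\mathbb E_{\nu(du)}R(g_u)=R(f_\rho)+V/m,\qquad K(\nu,\Pi)=mK(\rho,\pi)+(m+1)\log2\le2m\kappa.$$
The choice $m=1\vee\lceil\sqrt{NV/\kappa}\,\rceil$ gives (6.5) for $i=1$.

#### 6.3.3. Third step: the bound $\mathbb B_2$

Since $R(\hat f)-R(f_\rho)\le\|\hat f-f^*\|^2\le4$, the bound $\mathbb B_2$ is trivial when $\psi>1$. Assume $\psi\le1$, and let $k$ attain the minimum in (4.1). Then $\kappa\le N$, $k\le N^3$ and $N\psi\ge1$.

Let $\eta$ be the smallest positive multiple of $1/N$ which is at least $h'_k(\rho)$. Lemma 6.2 and (4.1) give
$$\kappa^2\eta^2\le CN\psi^3,\qquad k\kappa^4\le N^3\psi^5,\qquad\kappa^2\log N\le N\psi,\qquad\frac{\kappa\Lambda}{N'}\le\frac{\kappa\Lambda}{\sqrt{NN'}}\le\psi^{3/2}.\tag{6.6}$$

Let $\delta_0\le1$ be the power of $2$ in $[\sqrt\psi,2\sqrt\psi)$, and let $\delta_l=2^{-l}\delta_0$. Let $L$ be the largest integer with $4^L\le1\vee(\Delta/\delta_0)$. Since $\Delta\le1$,
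$$\delta_L^2\ge\delta_0^3\ge\psi^{3/2}\ge N^{-3/2}.$$

For $0\le l\le L$, the net with parameters $(\lfloor\kappa\rfloor,k,\eta,\delta_l)$ contains a function $g_l$ with $\|g_l-f_\rho\|_{\bar{\mathbb P}'}\le\delta_l$. By Lemma 6.1, Theorem 4.1 and (6.6),
$$\|g_l-f_\rho\|\le C\delta_l,\qquad-\log p(g_l)\le C\,16^lN\psi.\tag{6.7}$$

We now randomize the telescoping sum from $g_0$ to $g_L$, as in the unbiased multilevel estimators of Rhee and Glynn [14]. With probability $8^{-l}$, $1\le l\le L$, let
$$G=g_0+8^l(g_l-g_{l-1}).$$
With the remaining probability, let $G=g_0=g_0+8(g_0-g_0)$. Let $\nu$ be the corresponding law on the indices of $\Pi$. Then $\mathbb EG=g_L$ and, by (6.7),
$$\mathbb E\|G-g_L\|^2\le\mathbb E\|G-g_0\|^2=\sum_{l=1}^L8^l\|g_l-g_{l-1}\|^2\le C2^L\psi,$$
$$K(\nu,\Pi)\le\mathbb E_{\nu(du)}\big[-\log\Pi(\{u\})\big]\le CN\psi\sum_{l=0}^L8^{-l}16^l\le C2^LN\psi.$$

Clipping to $I(x)$ does not increase the distance to $f^*(x)$. Thus
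$$\mathbb E_{\nu(du)}R(g_u)-R(f_\rho)\le\|g_L-f^*\|^2-\Delta^2+C2^L\psi\le C\Delta\delta_L+C2^L\psi.$$
The definition of $L$ gives $\Delta<4^{L+1}\delta_0$, hence $\Delta\delta_L\le16\cdot2^L\psi$. It also gives $2^L\psi\le\psi+\Delta^{1/2}\psi^{3/4}$. This proves (6.5) for $i=2$, and the theorem. □

### 6.4. Proof of Theorem 4.4

#### 6.4.1. First case: $\Delta^2\le32\psi_0$

Let $\phi=\sqrt{\kappa v/N}\wedge\psi_0$. Then $\phi\ge c\Phi$ and $\kappa/N\le\phi\le1$. Put
$$m=\lceil N\phi\rceil\in[\kappa,2N\phi],\qquad a^2=\frac{m\phi}{4\kappa},\qquad s^2=\frac\kappa m\le1.$$
Note that $a^2\le N\phi^2/\kappa\le v$ and $a^2/\sqrt m\le\sqrt{N\phi^3}/\kappa\le\eta$.

Let $X$ be uniform on $\{1,\dots,m\}$. Let $\pi$ be uniform on $\Theta=\{-1,1\}^m$, and let $f_\theta(i)=a\theta_i$. For $\omega\in\{-1,1\}^m$, let $\rho_\omega$ have independent coordinates with means $s\omega_i$, and take $f^*=f_{\rho_\omega}=as\omega$.

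We have $K(\rho_\omega,\pi)\le ms^2=\kappa$. The covariance operator has $m$ eigenvalues, each at most $a^2/m$. So all these pairs are admissible.

Since $a^2s^2=\phi/4\le1/4$, the laws of the sample for two neighboring values of $\omega$ have divergence
$$\frac Nm\,as\log\frac{1+as}{1-as}\le\frac{8Na^2s^2}{3m}\le1.$$
By Pinsker's inequality, any guess of $\omega_i$ is wrong with probability at least $(1-2^{-1/2})/2$ when $\omega$ is uniform. A wrong sign of $\hat f(i)$ contributes at least $a^2s^2/m$ to $\|\hat f-f^*\|^2$. Summing over $i$, which is Assouad's argument, shows that the average excess risk is at least $\phi/30$.

#### 6.4.2. Second case: $\Delta^2>32\psi_0$

*Parameters.* Put
$$q=N^3+1,\qquad t=\Big\lfloor\frac\kappa{4\log N}\Big\rfloor,\qquad D=\Big\lfloor\frac{N\Delta^2}t\Big\rfloor,\qquad m=tD,$$
$$a^2=v\wedge(\eta\sqrt m),\qquad\tau=\frac12\sqrt{\frac mN}.$$
Since $N\Delta^2\ge32\kappa\ge t\ge1$, we have $N\Delta^2/2\le m\le N\Delta^2\le N$. In particular $N\psi_0\le m/16$. Therefore
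$$a^2tN\le\sqrt m\,\eta\kappa N=\sqrt m\,(N\psi_0)^{3/2}\le m^2/64,$$
which means that
$$a/\sqrt D\le\tau/4.\tag{6.8}$$

*Model.* Let $X=(b,x)$ be uniform on $\{1,\dots,t\}\times\{-1,1\}^{D\times q}$. We call $b$ the cell of $X$. A parameter $\theta$ is a sequence of $t$ positions $(i_b,j_b)\in\{1,\dots,D\}\times\{1,\dots,q\}$. The prior is uniform, and $f_\theta(b,x)=a\,x_{i_b,j_b}$.

For $\omega\in\{1,\dots,q\}^{t\times D}$, let $\rho_\omega$ draw the $i_b$ independently and uniformly, and set $j_b=\omega_{b,i_b}$. With $S_\omega(b,x)=\sum_{i=1}^Dx_{i,\omega_{b,i}}$, we have $f_{\rho_\omega}=aS_\omega/D$. Let the regression function be
$$f^*_\omega=\tau\sin(S_\omega/\sqrt D).$$

We have $K(\rho_\omega,\pi)=t\log q\le\kappa$. The covariance operator is block diagonal over the cells. It has at most $m$ nonzero eigenvalues, each at most $a^2/m$. Hence $V\le v$ and $h\le\eta$. By (6.8), $\|f_{\rho_\omega}-f_\omega^*\|\le a/\sqrt D+\tau\le\Delta$. So the pairs are admissible.

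*Risk of the mixture.* By independence of the signs,
$$\langle f_\omega^*,f_{\rho_\omega}\rangle=a\tau\sin(D^{-1/2})\cos^{D-1}(D^{-1/2})\ge\frac{a\tau}{3\sqrt D}.$$
Since $\|f_{\rho_\omega}\|^2=a^2/D$, inequality (6.8) gives
$$R(0)-R(f_{\rho_\omega})\ge\frac{a\tau}{3\sqrt D}=\frac a6\sqrt{\frac tN}\ge\frac{c\,\Phi}{\sqrt{\log N}}.\tag{6.9}$$
The last step uses $t\ge\kappa/(8\log N)$ and $m\ge N\Delta^2/2$.

*Risk of an estimator.* Let $\omega$ be uniform, and let $\omega'$ be a conditionally independent copy of it given the data. For any estimator,
$$\mathbb E\big[R(0)-R(\hat f)\big]\le\mathbb E\big\|\mathbb E[f_\omega^*\mid\text{data}]\big\|^2=\mathbb E\langle f^*_\omega,f^*_{\omega'}\rangle\le m\,\Pr(\omega_{1,1}=\omega'_{1,1}).\tag{6.10}$$
Indeed, the inner product is at most $1$, and it vanishes when $\omega$ and $\omega'$ differ in every entry.

The last probability is the expected sum of the squared posterior weights of $\omega_{1,1}$. By Jensen's inequality, it can only increase if the other entries of $\omega$ are revealed. Write $j_*=\omega_{1,1}$.

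On the first cell, $f^*_\omega=\alpha+\beta x_{1,j_*}$. Here $\alpha$ and $\beta$ depend only on the other rows of $x$ and on the revealed entries, with $|\alpha|\le1/2$ and $|\beta|\le\tau/\sqrt D$. The posterior weight of $j$ is then proportional to
$$\ell_j=\prod(1+z\,x_{1,j}),\qquad z=\frac{Y\beta}{1+Y\alpha},\qquad z^2\le\frac tN,$$
where the product runs over the observations in the first cell. So the probability in (6.10) is at most $\mathbb E[\ell_{j_*}/\sum_j\ell_j]$.

Let $n_1$ be the number of observations in the first cell. Then $\mathbb E(1+t/N)^{n_1}=(1+1/N)^N\le e$. Each factor of $\ell_{j_*}$ has mean $1+\mathbb Ez^2$, so $\mathbb E\ell_{j_*}\le e$.

Given $\omega$, the cells and the values of $z$, the $\ell_j$ with $j\ne j_*$ are independent. They have mean $1$ and second moment at most $(1+t/N)^{n_1}$. By Chebyshev's inequality, their sum is smaller than $(q-1)/2$ with probability at most $4e/(q-1)$. Consequently
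$$\mathbb E\Big[\frac{\ell_{j_*}}{\sum_j\ell_j}\Big]\le\frac{2e}{q-1}+\frac{4e}{q-1}\le\frac{17}{N^3}.$$

By (6.9) and (6.10), the average over $\omega$ of $\mathbb ER(\hat f)-R(f_{\rho_\omega})$ is at least $c\Phi/\sqrt{\log N}-17/N^2$. Since $\Phi\ge\kappa/N\ge4(\log N)/N$, the second term is at most half of the first for $N\ge C$. □
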